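\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Horn Polytopes:\\ An Exact Spectral Theory of Subspace Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Sui and Ruan describe alignment in deep networks through the action of $\GL(d)$ on pairs of subspaces. The orbits are the strata of constant intersection dimension, and each of them degenerates to the flag locus. We determine exactly which singular values a map can have if it carries one given pair to another. After each nonzero principal angle $\theta$ is replaced by $\log\cot(\theta/2)$, the answer is an explicit finite system of Horn inequalities. The system is the same over $\R$ and $\C$ and applies on every stratum. If there are $p$ nonzero angles, it involves only the $p$ largest and the $p$ smallest singular values. This replaces the generalized Wielandt inequality by a necessary and sufficient condition. We extend the criterion to products of layers, and to rectangular and rank-deficient layers, which can change the stratum. We also find the optimal rate of degeneration to the flag locus, and we correct the assertion that this locus is polystable.
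\end{abstract}

\section{Introduction}

At an interface between two layers of a network, the output subspace $V$ of one layer meets the input subspace $U$ of the next. A change of coordinates $g\in\GL(d)$ replaces $(V,U)$ by $(gV,gU)$. The main theorem of Xiao, Sui and Ruan \cite[Theorem 4.1]{XSR} describes this action: two pairs are equivalent exactly when their intersections have equal dimension, and the nested pairs form the only closed orbit. Thus every invariant measure of alignment is a function of $\dim(V\cap U)$.

That description does not distinguish a rotation from an almost singular map. A generic pair can be made as nearly nested as one likes, but only by badly conditioned maps. This raises a finer question. \emph{Given two pairs of subspaces and a list of singular values, is there a map with these singular values that carries the first pair to the second?} The classical answers are bounds in terms of the condition number. We give a complete answer.

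The contributions are the following.
\textbf{(1) An exact orbit theorem} (Theorem~\ref{thm:main}): the angles of $(V,U)$, the angles of $(gV,gU)$ and the singular values of $g$ are constrained by a system of Horn inequalities and by nothing else. Forgetting the singular values recovers the orbit classification of \cite{XSR}.
\textbf{(2) Optimal degeneration} (Theorem~\ref{thm:rate}): one explicit spectral gap decides how close to the flag locus a pair can be brought.
\textbf{(3) Arbitrary linear layers} (Theorems~\ref{thm:depth} and~\ref{thm:layer}): the criterion extends to products of invertible maps, and to single maps of any shape and rank between pairs of any dimensions.

\section{Related Works}

\paragraph{Angles under linear maps.}
For two lines at angle $\theta$ whose images under $g$ meet at angle $\theta'$, the inequality of Wielandt \cite{Wie} and Bauer--Householder \cite{BH} reads
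\begin{equation}\label{eq:wielandt}
\kappa^{-1}\tan(\theta/2)\le\tan(\theta'/2)\le\kappa\tan(\theta/2),
\qquad \kappa=\kappa(g)=\|g\|\,\|g^{-1}\|.
\end{equation}
This form is taken from Lin and Sinnamon \cite{LS}, who also treat the smallest angle between two sets. Alber et al.\ \cite[Proposition 5.7]{ABSY} show that the sine of each principal angle changes by a factor of at most $\kappa$. These bounds treat one angle at a time and use two singular values. When $V\perp U$, our question concerns the canonical correlations of a positive definite matrix with given eigenvalues. Drury \cite{Dru} studied that problem, and we claim no novelty for this special case. We know of no earlier characterization for general pairs.

\paragraph{Horn's problem.}
The possible spectra of sums of Hermitian matrices were conjectured by Horn \cite{Horn} and determined by Klyachko \cite{Kly98} and Knutson--Tao \cite{KT}; see \cite{Ful}. Singular values of products obey the same inequalities in logarithmic form \cite{Kly00,AMW,EL}. In those theorems the factors vary independently. Our problem leads to the equation $T'=hTh^{-1}$, where $h$ occurs twice and $T,T'$ must be involutions. The product theorem therefore gives only a necessary condition.

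\paragraph{Off-diagonal blocks.}
Li and Mathias \cite{LM} bounded, and Li and Poon \cite{LP} characterized, the off-diagonal blocks of a Hermitian matrix with given eigenvalues; see also \cite{FFLP}. Lemma~\ref{lem:block} is a form of the Li--Poon theorem. Our use of the O'Shea--Sjamaar theorem \cite{OS} follows its use for singular values in \cite{OS,Par}.

\section{Alignment Spectra: Coordinates on the Strata}

Throughout, $\F$ is $\R$ or $\C$. We write $s(A)$ for the singular values of a matrix and $\eig(A)$ for the eigenvalues of a Hermitian matrix, both in weakly decreasing order. Inequalities between vectors are entrywise, and $\preceq$ is the semidefinite order.

\subsection{Pairs of Subspaces}\label{sec:pairs}

\begin{definition}[Alignment Spectrum]
A pair $(V,U)$ of subspaces of $\F^d$ has \emph{type} $(k,a,b)$ if $\dim(V\cap U)=k$, $\dim V=k+a$ and $\dim U=k+b$. It then has $p=\min(a,b)$ nonzero principal angles $0<\theta_1\le\dots\le\theta_p\le\pi/2$. Its \emph{alignment spectrum} is the vector $\alpha_1\ge\dots\ge\alpha_p\ge0$ given by
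\[
\alpha_i=\log\cot(\theta_i/2),\qquad\text{equivalently}\qquad \tanh\alpha_i=\cos\theta_i .
\]
We write $\hat\alpha=(\alpha_1,\dots,\alpha_p,0,\dots,0,-\alpha_p,\dots,-\alpha_1)$, with as many zeros as the context requires.
\end{definition}

We use Jordan's normal form \cite{Jor}. The space $\F^d$ is the orthogonal sum of $V\cap U$, of $(V+U)^\perp$, of a subspace of dimension $|a-b|$ in the larger of $V$ and $U$, and of $p$ planes. The $i$-th plane contains a line of $V$ and a line of $U$ at angle $\theta_i$. Both $V$ and $U$ are the sums of their intersections with these pieces. So the type and $\alpha$ classify pairs in $\F^d$ up to isometry, and every decreasing $\alpha\ge0$ occurs within each type.

The \emph{core} of the pair is $M=(V+U)\cap(V\cap U)^\perp$. It is the direct sum of $V_0=V\cap M$ and $U_0=U\cap M$, which have dimensions $a$ and $b$. Let $T$ be the involution of $M$ equal to $1$ on $V_0$ and $-1$ on $U_0$. In the $i$-th plane, $T$ exchanges the two bisectors of the lines and stretches them by $\cot(\theta_i/2)^{\pm1}$. Hence
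\begin{equation}\label{eq:T}
\log s(T)=\hat\alpha\in\R^{a+b}.
\end{equation}

\subsection{Admissible Triples}

For a decreasing $\lambda\in\R^d$ with $d\ge2p$, put
\[
\lambda^+=(\lambda_1,\dots,\lambda_p),\qquad
\lambda^-=(\lambda_{d-p+1},\dots,\lambda_d),\qquad
\lambda^\circ=(\lambda^+,\lambda^-)\in\R^{2p}.
\]
For $I=\{i_1<\dots<i_r\}\subseteq\{1,\dots,n\}$, let $\omega_I\in H^*(\Gr(r,\C^n))$ be the class of the Schubert variety $\{E:\dim(E\cap\C^{i_j})\ge j\text{ for all }j\}$. The Littlewood--Richardson rule computes products of these classes.

\begin{definition}[Admissibility]
Let $\alpha,\beta\in\R^p_{\ge0}$ and $\lambda\in\R^d$ be decreasing, with $d\ge2p$. The triple $(\alpha,\beta,\lambda)$ is \emph{admissible} if, with $\hat\alpha,\hat\beta\in\R^{2p}$,
\begin{equation}\label{eq:horn}
\sum_{i\in I_1}\hat\alpha_i+\sum_{i\in I_2}\hat\beta_i
\;\le\;\sum_{i\in I_4}\lambda^\circ_{2p+1-i}-\sum_{i\in I_3}\lambda^\circ_i
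\end{equation}
for all $1\le r<2p$ and all $r$-subsets $I_1,\dots,I_4$ of $\{1,\dots,2p\}$ with $\omega_{I_1}\omega_{I_2}\omega_{I_3}\omega_{I_4}\ne0$.
\end{definition}

For $p=0$ there is no condition. For $p=1$ the system reduces to $|\alpha_1-\beta_1|\le\lambda_1-\lambda_d$, which is \eqref{eq:wielandt}.

\section{Spectral Geometry of Reparameterization}

Pairs of different types lie in different orbits. The following theorem settles the remaining case.

\begin{theorem}[Orbits with Prescribed Singular Values]\label{thm:main}
Let $r_1\le r_2\le d$, and let $(V,U),(V',U')\in\Gr(r_1,\F^d)\times\Gr(r_2,\F^d)$ have intersections of the same dimension $k$. Put $p=r_1-k$, and let $\alpha,\beta\in\R^p$ be their alignment spectra. For a decreasing $\lambda\in\R^d$ the following are equivalent.
\begin{enumerate}
\item[(1)] Some $g\in\GL(d,\F)$ satisfies $gV=V'$, $gU=U'$ and $\log s(g)=\lambda$.
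\item[(2)] The triple $(\alpha,\beta,\lambda)$ is admissible.
\item[(3)] There are Hermitian $d\times d$ matrices $A,B,C,C'$ with spectra $\hat\alpha,\hat\beta,\lambda,\lambda$ such that
\[
A+C=B+C'.
\]
\item[(4)] There are real symmetric $p\times p$ matrices $X,Y,P,Q$ with
\[
s(X)=\alpha,\quad s(Y)=\beta,\quad \eig(P)=\lambda^+,\quad\eig(Q)=\lambda^-,\quad s(Y-X)\le\eig(P-Q).
\]
\end{enumerate}
In particular, the alignment spectra reachable from a given pair with given singular values form a convex polytope. Proof in Appendix~\ref{app:main}.
\end{theorem}

\paragraph{Scope.}
No genericity or transversality is assumed. Once $p$ is fixed, the criterion does not depend on the field, on $d,r_1,r_2$, or on the $d-2p$ middle singular values.

\paragraph{Cost and observability.}
The theorem identifies a cheapest change of coordinates between two pairs.

\begin{corollary}[Least Distortion]\label{cor:cost}
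In the setting of Theorem~\ref{thm:main}, let $\delta_1\ge\dots\ge\delta_p$ be the numbers $|\alpha_i-\beta_i|$ in decreasing order. Every $g\in\GL(d,\F)$ carrying $(V,U)$ to $(V',U')$ satisfies
\begin{equation}\label{eq:maj}
\sum_{i=1}^j\delta_i\le\sum_{i=1}^j\log\frac{s_i(g)}{s_{d+1-i}(g)}\qquad(1\le j\le p),
\end{equation}
and one such $g$ attains equality for all $j$. The least possible condition number is $\exp\|\alpha-\beta\|_\infty$.
\end{corollary}

\begin{proof}
Take $X,Y,P,Q$ as in (4). The inequalities of Mirsky and Ky Fan \cite{Bha} give
\[
\sum_{i\le j}\delta_i\le\sum_{i\le j}s_i(Y-X)\le\sum_{i\le j}\eig_i(P-Q)\le\sum_{i\le j}(\lambda_i-\lambda_{d+1-i}).
\]
For equality, scale the two bisectors in the $i$-th plane of the normal form by $e^{\pm(\beta_i-\alpha_i)/2}$ and fix the other pieces. This changes $\alpha$ to $\beta$. Then apply an isometry.
\end{proof}

\begin{corollary}[Stable Observables]
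Let $c\ge0$. A real function $f$ on $\Gr(r_1,\F^d)\times\Gr(r_2,\F^d)$ satisfies $|f(gV,gU)-f(V,U)|\le c\log\kappa(g)$ for all $g,V,U$ if and only if, on each stratum, it is a function of $\alpha$ that is $c$-Lipschitz for the maximum norm.
\end{corollary}

\begin{proof}
Minimize $\log\kappa(g)$ over the maps joining two given pairs, using Corollary~\ref{cor:cost}.
\end{proof}

The case $c=0$ is the no-go statement \cite[Corollary 4.2]{XSR}.

\section{Degeneration to the Flag Locus}

Every orbit has the flag locus $\{V\subseteq U\}$ in its closure. We now determine which singular values bring a pair close to it, or close to any intermediate stratum.

\subsection{Which Spectra Can Align a Pair}

\begin{theorem}[Optimal Degeneration Rate]\label{thm:rate}
Let $(V,U)$ have intersection dimension $k$ and nonzero principal angles $\theta_1\le\dots\le\theta_p$. For $1\le j\le p$ and a decreasing $\lambda\in\R^d$, put
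\[
\Gamma_j(\lambda)=\min_{1\le i\le j}(\lambda_i-\lambda_{d-j+i}).
\]
Then
\[
e^{-\Gamma_j(\lambda)}\tan\frac{\theta_1}2\;\le\;\min_{\log s(g)=\lambda}\tan\frac{\theta_j(gV,gU)}2\;\le\;e^{-\Gamma_j(\lambda)}\tan\frac{\theta_j}2 .
\]
Given a sequence $\lambda^{(N)}$, there are maps $g_N$ with $\log s(g_N)=\lambda^{(N)}$ for which the distance from $(g_NV,g_NU)$ to the set of pairs with intersection dimension at least $k+j$ tends to zero if and only if $\Gamma_j(\lambda^{(N)})\to\infty$. The flag locus is the case $j=p$. Proof in Appendix~\ref{app:deg}.
\end{theorem}

A diverging condition number is therefore not enough to align a pair when $p\ge2$. The theorem also shows that \eqref{eq:maj} cannot replace \eqref{eq:horn}. The data $\alpha=(0,0)$, $\beta=(1,1)$, $\lambda=(2,0,0,0)$ satisfy \eqref{eq:maj}, but $\Gamma_2(\lambda)=0$ forces $\beta_2=0$.

\subsection{Why the Flag Locus is Closed but Unstable}

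Part (3) of \cite[Theorem 4.1]{XSR} asserts that the flag locus is polystable for the Pl\"ucker linearization. The argument given there proves that it is the unique closed orbit in the product of Grassmannians. Polystability also requires semistability, and this fails. For $\GL(d)$ the scalar matrices already destabilize every point. For $\mathrm{SL}(d)$ the correct statement is the following instance of Mumford's criterion \cite{MFK}.

\begin{proposition}[The Polystable Stratum]\label{prop:git}
Let $0<r_1\le r_2<d$ and $\F=\C$. A pair is semistable for $\mathrm{SL}(d)$ and the Pl\"ucker linearization if and only if $V\oplus U=\C^d$, and it is then polystable. In particular every flag is unstable. Proof in Appendix~\ref{app:deg}.
\end{proposition}

\section{Extension: Stacks and Rank-Deficient Layers}

A pair of subspaces can also be pushed forward through weight matrices. These come in sequences and need not be invertible.

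\subsection{Stacks of Invertible Layers}

\begin{theorem}[Any Depth]\label{thm:depth}
In the setting of Theorem~\ref{thm:main}, let $\lambda^1,\dots,\lambda^L\in\R^d$ be decreasing. There are $g_l\in\GL(d,\F)$ with $\log s(g_l)=\lambda^l$ whose product $g_L\cdots g_1$ carries $(V,U)$ to $(V',U')$ if and only if
\[
A+C_1+\dots+C_L=B+C_1'+\dots+C_L'
\]
for some Hermitian matrices with $\eig(A)=\hat\alpha$, $\eig(B)=\hat\beta$ and $\eig(C_l)=\eig(C_l')=\lambda^l$. This is the system of Horn inequalities for $2L+2$ matrices. Proof in Appendix~\ref{app:layers}.
\end{theorem}

\subsection{Layers of Any Shape and Rank}

\begin{theorem}[Arbitrary Linear Layers]\label{thm:layer}
Let $(V,U)$ in $\F^d$ have type $(k,a,b)$ and alignment spectrum $\alpha\in\R^p$. Let $(V',U')$ in $\F^{d'}$ have type $(k',a',b')$ and alignment spectrum $\beta\in\R^{p'}$. Put $n=a+b$, $m=k+n$, and define $n',m'$ likewise. Let $\lambda\in\R^\rho$ be decreasing, with $\rho\le\min(d,d')$. Set $\alpha_i=0$ for $i>p$ and $\lambda_i=-\infty$ for $i>\rho$.

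There is a linear map $W:\F^d\to\F^{d'}$ with nonzero singular values $e^{\lambda_1},\dots,e^{\lambda_\rho}$ and with $WV=V'$, $WU=U'$ if and only if both of the following hold.
\begin{enumerate}
\item[(i)] $a'\le a$, \ $b'\le b$, \ $\dim V'\le\dim V$, \ $\dim U'\le\dim U$, \ and \ $m'\le\rho\le m'+d-m$.
\item[(ii)] There is an admissible triple $(\gamma,\beta,\mu)$, with $\gamma\in\R^{p'}$ and $\mu\in\R^{n'}$, such that
\[
\alpha_i\ge\gamma_i\ge\alpha_{i+n-n'}\quad(i\le p'),\qquad
\lambda_i\ge\mu_i\ge\lambda_{i+k'+d-m}\quad(i\le n').
\]
\end{enumerate}
Proof in Appendix~\ref{app:layers}.
\end{theorem}

Condition (ii) is a linear feasibility problem. Hence, for fixed dimensions and rank satisfying (i), the realizable triples $(\alpha,\beta,\lambda)$ form a convex polyhedral cone, even when the two pairs belong to different strata or different spaces.

\section{Discussion and Limitations}

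The system \eqref{eq:horn} is complete but redundant, and we do not identify its facets. The results concern two subspaces and linear maps. For three or more subspaces, pairwise angles no longer classify configurations up to isometry. Finally, the theorems say which alignments given singular values permit. They make no claim about which of these a training algorithm selects.

\section{Conclusion}

Intersection dimension decides whether one pair of subspaces can be carried to another. Horn inequalities in the coordinates $\log\cot(\theta/2)$ decide with which singular values this can be done. The same inequalities govern the approach to the flag locus and, together with interlacing, the effect of an arbitrary linear layer.

\clearpage
\section*{Supplementary Information}
\appendix

\section{Results Used in the Proofs}

Besides the textbook inequalities of Cauchy, Weyl, Ky Fan and Mirsky \cite{Bha}, we use four published results.

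\begin{fact}[{\cite{Kly98}; see \cite{Ful}}]\label{f:horn}
Let $x^1,\dots,x^N\in\R^n$ be decreasing. There are Hermitian matrices with these spectra and sum zero if and only if $\sum_{j,i}x^j_i=0$ and $\sum_j\sum_{i\in I_j}x_i^j\le0$ for all $1\le r<n$ and all $r$-subsets $I_1,\dots,I_N$ with $\prod_j\omega_{I_j}\ne0$. In particular, such tuples form a convex cone.
\end{fact}

\begin{fact}[{\cite{Kly00}, \cite[Theorem 4.2]{AMW}}]\label{f:mult}
For decreasing $x^1,\dots,x^N\in\R^n$, if one of the following exists then all do: Hermitian matrices with spectra $x^j$ and sum zero; real symmetric such matrices; complex matrices with singular values $e^{x^j}$ and product $I$; real such matrices.
\end{fact}

\begin{fact}[{\cite[Theorem 3.1]{OS}}]\label{f:os}
Let $G$ be a compact connected Lie group with an involution $\sigma$. Let $\mathcal M$ be a compact connected Hamiltonian $G$-manifold with moment map $\Psi$. Let $\tau$ be an antisymplectic involution of $\mathcal M$ with nonempty fixed set $\mathcal M^\tau$, such that $\tau(ux)=\sigma(u)\tau(x)$ and $\Psi\circ\tau=-\sigma\circ\Psi$. If $0\in\Psi(\mathcal M)$, then $0\in\Psi(\mathcal M^\tau)$.
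\end{fact}

\begin{fact}[\cite{FP,Tho}]\label{f:inter}
Let $A:\F^u\to\F^v$ have singular values $s_i$, padded with zeros. Restrict $A$ to a subspace of codimension $e$ and project orthogonally onto a subspace of codimension $f$. The singular value sequences so obtained are exactly the decreasing sequences $s'$ that vanish beyond index $\min(u-e,v-f)$ and satisfy $s_i\ge s_i'\ge s_{i+e+f}$ for all $i$.
\end{fact}

For $f=0$ the last fact is the Fan--Pall theorem for $A^*A$, which holds over both fields. The general case follows in two steps through the sequence $\max(s_i',s_{i+e})$.

\section{Proof of Theorem~\ref{thm:main} (Prescribed Singular Values)}\label{app:main}

The first two lemmas reduce the Hermitian problem (3) to a real problem of size $2p$. The third passes from that additive problem to the action on subspaces.

\subsection{Reduction to Real Square Matrices}

\begin{lemma}\label{lem:fold}
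Let $X,Y\in\C^{p\times q}$ with $p\le q$. There are real symmetric $p\times p$ matrices $X',Y'$ with $s(X')=s(X)$, $s(Y')=s(Y)$ and $s(Y'-X')\le s(Y-X)$.
\end{lemma}

\begin{proof}
We use induction on $p$; the case $p=0$ is empty. Let $\mathcal O_X,\mathcal O_Y$ be the orbits of $X,Y$ under $\mathrm U(p)\times\mathrm U(q)$, and put $Z=Y-X$. By compactness there is a least $t\in[0,1]$ with $tZ\in\mathcal O_Y-\mathcal O_X$. If $t=0$, take $X'=Y'=\diag s(X)$. Otherwise replace $(X,Y)$ by a pair in $\mathcal O_X\times\mathcal O_Y$ with difference $tZ$.

By minimality of $t$, the difference map $\mathcal O_X\times\mathcal O_Y\to\C^{p\times q}$ is not a submersion at $(X,Y)$. So some $R\ne0$ is orthogonal, for the real trace inner product, to $\xi X$, $X\eta$, $\xi Y$ and $Y\eta$ for all skew-Hermitian $\xi,\eta$. This says that $XR^*$, $R^*X$, $YR^*$ and $R^*Y$ are Hermitian.

Choose orthonormal bases in which $R=D\oplus0$, with $D$ positive diagonal of size $j\ge1$, and write $X$ in the corresponding blocks. The two conditions on $X$ give
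\[
X_{21}=0,\qquad X_{12}=0,\qquad X_{11}D=DX_{11}^*,\qquad DX_{11}=X_{11}^*D .
\]
Thus $X_{11}D^2=DX_{11}^*D=D^2X_{11}$. So $X_{11}$ commutes with $D$ and is therefore Hermitian. The same holds for $Y$. By Fact~\ref{f:mult} we may replace $X_{11},Y_{11}$ by real symmetric matrices without changing the spectra of $X_{11}$, $Y_{11}$ or $Y_{11}-X_{11}$. Apply the induction hypothesis to $(X_{22},Y_{22})$ and take direct sums.
\end{proof}

\subsection{Off-Diagonal Blocks}

The next lemma is essentially due to Li and Poon \cite{LP}. We prove the real form that we need, by the scale-and-split induction familiar from Horn's problem.

\begin{lemma}\label{lem:block}
\begin{enumerate}
\item[(a)] Let $C$ be Hermitian of size $d\ge2p$, with spectrum $\lambda$ and upper right $p\times(d-p)$ block $Z/2$. Then $s(Z)\le\eig(P-Q)$ for some real symmetric $P,Q$ with spectra $\lambda^+,\lambda^-$.
\item[(b)] Let $P,Q,Z$ be real $p\times p$ matrices, with $P,Q$ symmetric and $s(Z)\le\eig(P-Q)$. Then some orthogonal conjugate of $P\oplus Q$ has upper right block $Z/2$.
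\end{enumerate}
\end{lemma}

\begin{proof}
(a) After a block diagonal unitary conjugation, $Z=(\Sigma\ \ 0)$ with $\Sigma=\diag s(Z)$. Let $C_\pm$ be the compressions of $C$ to the orthonormal systems $(e_i\pm e_{p+i})/\sqrt2$, $i\le p$. Then $C_+-C_-=\Sigma$. Cauchy interlacing gives $\eig(C_+)\le\lambda^+$ and $\eig(C_-)\ge\lambda^-$. Raise the eigenvalues of $C_+$ to $\lambda^+$ and lower those of $C_-$ to $\lambda^-$. This produces Hermitian $P,Q$ with $P-Q\succeq\Sigma$, so $\eig(P-Q)\ge s(Z)$. Fact~\ref{f:mult} makes $P,Q$ real without changing the spectra of $P$, $Q$ or $P-Q$.

(b) The conclusion depends only on $s(Z)$, since we may conjugate by $\mathrm O(p)\times\mathrm O(p)$. So assume that $Z$ is symmetric and $0\preceq Z\preceq P-Q$. Conjugating $P\oplus Q$ by
\[
\begin{pmatrix}\cos\phi\,I&-\sin\phi\,I\\ \sin\phi\,I&\cos\phi\,I\end{pmatrix}
\]
gives the block $\sin(2\phi)(P-Q)/2$. This settles the case $Z=c(P-Q)$ with $0\le c\le1$, and in particular the cases $Z=0$ and $p=1$.

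Now let $Z\ne0$ and use induction on $p$. By compactness there is a largest $t\ge1$ such that $\Delta=P-Q-tZ\succeq0$ after $P$ and $Q$ are replaced by suitable orthogonal conjugates. Fix such conjugates. Then $N=\ker\Delta$ is nonzero.

No matrix $[\xi,P]-[\eta,Q]$, with $\xi,\eta$ skew-symmetric, has positive definite compression to $N$. Otherwise, conjugating $P$ by $e^{\varepsilon\xi}$ and $Q$ by $e^{\varepsilon\eta}$ would make $\Delta$ positive definite for small $\varepsilon>0$, and $t$ could be increased. Separate the linear space of these compressions from the open positive definite cone. We obtain a nonzero $R\succeq0$, with range $E\subseteq N$, such that $\tr R([\xi,P]-[\eta,Q])=0$ for all $\xi,\eta$. Hence $R$ commutes with $P$ and $Q$.

So $E$ is invariant under $P$ and $Q$, and $Z=(P-Q)/t$ on $E$. All three symmetric matrices therefore split along $E\oplus E^\perp$. The rotation above handles $E$. On $E^\perp$ we have $0\preceq Z\preceq tZ\preceq P-Q$, and the induction hypothesis applies.
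\end{proof}

\subsection{From Sums to Products}

Let $J=I_p\oplus(-I_p)$. For a real $p\times p$ matrix $X$ put
$\tilde X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$.
This matrix anticommutes with $J$ and has eigenvalues $\pm s_i(X)$. Let $\mathcal W$ be the vector space of triples $w=(X,Y,H)$, where $X,Y$ are real $p\times p$ matrices and $H=H_1\oplus H_2$ is real symmetric with blocks of size $p$. Define
\[
g_t=e^{t\tilde Y/2}e^{tH}e^{-t\tilde X/2},\qquad
C_t=\frac1{2t}\log(g_t^\top g_t),\qquad
\Phi_t(w)=\bigl(s(X),s(Y),\eig(C_t)\bigr)\in\R^{4p}.
\]
The matrix $\log(g_t^\top g_t)$ is real analytic in $(t,w)$ and vanishes at $t=0$. So $C_t$ extends analytically to $t=0$, with
\[
C_0=H+(\tilde Y-\tilde X)/2 .
\]

\begin{lemma}\label{lem:exp}
$\Phi_0(\mathcal W)\subseteq\Phi_1(\mathcal W)$.
\end{lemma}

Deforming a product to a sum by scaling is a device used in \cite{AMW}. The principle that critical configurations split into blocks goes back to Horn \cite{Horn}.

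\begin{proof}
\emph{Step 1 (Properness).}
For $t>0$ we have $e^{tH}=e^{-t\tilde Y/2}g_te^{t\tilde X/2}$. Taking operator norms of this matrix and its inverse gives
\[
\|H\|\le\|C_t\|+(\|X\|+\|Y\|)/2 ,
\]
and this also holds at $t=0$. So the continuous map $(t,w)\mapsto\Phi_t(w)$ is proper on $[0,1]\times\mathcal W$. In particular $\Phi_1(\mathcal W)$ is closed.

\medskip
\emph{Step 2 (Critical points).}
Call $(t,w)$ \emph{simple} if each of $s(X)$ and $s(Y)$ has distinct positive entries and $C_t$ has distinct eigenvalues. Near such a point $\Phi$ is smooth. We claim that if $t\ge0$, $(t,w)$ is simple and $d\Phi_t$ is not surjective at $w$, then
\begin{equation}\label{eq:R}
\text{some symmetric $R\ne0$ anticommutes with $J$ and commutes with $\tilde X,\tilde Y,H$.}
\end{equation}
The map $w\mapsto(s(X),s(Y))$ is a submersion at $w$. So there is $c\in\R^{2p}\setminus\{0\}$ such that $\sum_jc_j\eig_j(C_t)$ has zero derivative at $w$ along every curve on which $s(X)$ and $s(Y)$ are constant. Let $R=\sum_jc_jx_jx_j^\top$, where $x_j$ is a unit eigenvector of $C_t$ for its $j$-th eigenvalue.

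Suppose $t=0$. The derivative in question is $\tr(R\dot C_0)$. Varying $H$ shows that the diagonal blocks of $R$ vanish, so $JRJ=-R$. Conjugating $\tilde X$ by $e^{\varepsilon\xi}$, with $\xi$ block diagonal and skew-symmetric, gives $\tr(\xi[\tilde X,R])=0$. As $[\tilde X,R]$ is itself block diagonal and skew-symmetric, it vanishes. Likewise $[\tilde Y,R]=0$. Since $R$ commutes with $C_0$, it commutes with $H$.

Suppose $t>0$. Since $\Phi_t(w)=\Phi_1(tw)/t$, we may take $t=1$. We use the following observation.
\begin{quote}
$(*)$ If $\Pi$ is positive definite and both $R$ and $\Pi R\Pi^{-1}$ are symmetric, then $R$ commutes with $\Pi^2$, hence with $\Pi$ and $\log\Pi$.
\end{quote}
Write $u=e^{\tilde X/2}$, $v=e^{\tilde Y/2}$, $h=e^H$ and $g=vhu^{-1}$. A block diagonal matrix $h'$ near $h$ has a polar decomposition $h'=e^{H'}o$, smooth in $h'$, with $o\in\mathrm O(p)\times\mathrm O(p)$. The matrix $vh'u^{-1}$ has the same singular values as $ve^{H'}(ouo^{-1})^{-1}$, and conjugating $\tilde X$ by $o$ preserves $s(X)$. So $h$ is a critical point of
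\[
h'\longmapsto\sum_jc_j\log s_j(vh'u^{-1})
\]
on the invertible block diagonal matrices.

Put $R'=gRg^{-1}$. The $x_j$ are the right singular vectors of $g$, so $R'=\sum_jc_jy_jy_j^\top$, where the $y_j$ are the left singular vectors. In particular $R'$ is symmetric. The derivative of $\sum_jc_j\log s_j(g)$ is
\[
\tr(Rg^{-1}\dot g)=\tr(R'\dot gg^{-1}).
\]
Taking $h'=he^{\varepsilon\xi}$, with $\xi$ any block diagonal matrix, shows that $u^{-1}Ru$ anticommutes with $J$. Since $JuJ=u^{-1}$, this says
\[
u^{-2}Ru^2=-JRJ .
\]
The right side is symmetric. By $(*)$, $R$ commutes with $\tilde X$, and then $R=-JRJ$. Taking $h'=e^{\varepsilon\xi}h$ shows in the same way that $R'$ commutes with $\tilde Y$. Therefore $hRh^{-1}=v^{-1}R'v=R'$ is symmetric. By $(*)$ again, $R$ commutes with $H$, and $R'=R$. This proves \eqref{eq:R}.

\medskip
\emph{Step 3 (Critical values).}
Assume \eqref{eq:R}, and let $E$ be the sum of the positive eigenspaces of $R$. Then $JE$ is the sum of the negative eigenspaces, so $E\ne0$ and $E\perp JE$. Both spaces are invariant under $\tilde X,\tilde Y,H$, hence under $C_t$. Taking the determinant of $g_t$ on each of them shows that $C_t$ and $C_0$ have the same trace there. Since $J$ commutes with $H$ and anticommutes with $\tilde X$ and $\tilde Y$,
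\[
\tr(C_t|_E)-\tr(C_t|_{JE})=\tr(\tilde Y|_E)-\tr(\tilde X|_E).
\]
The left side is a nonempty signed sum of eigenvalues of $C_t$ with distinct indices. The right side is an integer combination of the entries of $s(X)$ and $s(Y)$. So the coordinates of $\Phi_t(w)$ are linearly dependent over $\mathbb Q$.

\medskip
\emph{Step 4 (Continuation).}
Call $z\in\R^{4p}$ \emph{generic} if its coordinates are linearly independent over $\mathbb Q$. If $z$ is generic and $\Phi_t(w)=z$ with $t\in[0,1]$, then $(t,w)$ is simple. By Steps 2 and 3, $d\Phi_t$ is surjective at $w$. So the set $\{t\in[0,1]:z\in\Phi_t(\mathcal W)\}$ is open in $[0,1]$, by the implicit function theorem. It is closed by Step 1. Hence every generic point of $\Phi_0(\mathcal W)$ lies in $\Phi_1(\mathcal W)$.

\medskip
\emph{Step 5 (Density).}
Consider the $w$ for which $(0,w)$ is simple and $H_1,H_2$ have no common eigenvalue. They are dense in $\mathcal W$, being defined by the nonvanishing of finitely many nonzero polynomials. At such a $w$, a matrix commuting with $H$ is block diagonal, so \eqref{eq:R} fails. Thus $\Phi_0$ is a submersion at $w$, and $\Phi_0(w)$ is a limit of generic points of $\Phi_0(\mathcal W)$. By continuity, generic points are dense in $\Phi_0(\mathcal W)$. They lie in the closed set $\Phi_1(\mathcal W)$, and the lemma follows.
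\end{proof}

\subsection{Completion of the Proof}

If $p=0$, all four conditions hold. For (1), map the pieces of one normal form to those of the other with the required singular values. Assume now that $p\ge1$. The equivalence of (2), (3) and (4) is proved for all decreasing $\alpha,\beta\ge0$ and all $d\ge2p$.

\paragraph{(3) implies (4).}
Let $\mathcal O(x)$ be the coadjoint orbit of $\mathrm U(d)$ formed by the Hermitian matrices with eigenvalues $x$. Put
\[
\mathcal M=\mathcal O(\hat\alpha)\times\mathcal O(\hat\beta)\times\mathcal O(\lambda)\times\mathcal O(-\lambda).
\]
The moment map $\Psi$ is the sum of the four entries. Since $\mathcal O(\hat\beta)=-\mathcal O(\hat\beta)$, condition (3) says $0\in\Psi(\mathcal M)$. Let $\sigma$ be conjugation by $I_p\oplus(-I_{d-p})$, and define
\[
\tau(A,B,C,D)=(-\sigma A,-\sigma B,-\sigma D,-\sigma C).
\]
Conjugation is symplectic and negation is antisymplectic, so $\tau$ is an antisymplectic involution. It satisfies both identities in Fact~\ref{f:os}. Its fixed points are the tuples in which $A,B$ have zero diagonal blocks and $D=-\sigma C$. These exist because $d\ge2p$.

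By Fact~\ref{f:os}, some fixed point satisfies $A+B+C-\sigma C=0$. Let $X$ and $-Y$ be the upper right blocks of $A$ and $B$. Then $s(X)=\alpha$, $s(Y)=\beta$, and $C$ has upper right block $(Y-X)/2$. Lemma~\ref{lem:block}(a) supplies $P$ and $Q$, and Lemma~\ref{lem:fold} replaces $X,Y$ by real symmetric matrices.

\paragraph{(4) implies (3).}
By Lemma~\ref{lem:block}(b) with $Z=Y-X$, there is a real symmetric block diagonal $H$ such that
\begin{equation}\label{eq:lin}
C=H+(\tilde Y-\tilde X)/2\quad\text{has spectrum }\lambda^\circ .
\end{equation}
Then $\tilde X+C=\tilde Y+JCJ$. Extend $\tilde X,\tilde Y$ by zero blocks, and extend $C,JCJ$ by $\diag(\lambda_{p+1},\dots,\lambda_{d-p})$.

\paragraph{(2) is equivalent to (4).}
Condition (4) depends on $\lambda$ only through $\lambda^\circ$. By what we have just shown, it is equivalent to (3) in dimension $2p$ for $\lambda^\circ$. Apply Fact~\ref{f:horn} to $A,-B,C,-C'$. The trace condition is automatic, and the inequalities are \eqref{eq:horn}.

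\paragraph{(1) implies (4).}
Let $M,M'$ be the cores of the two pairs, of dimension $n=r_1+r_2-2k\ge2p$, and let $T,T'$ be their involutions. Restrict $g$ to a map $V+U\to V'+U'$ and project onto $M'$. The resulting map kills $V\cap U$ and restricts to an isomorphism $h:M\to M'$ with $hT=T'h$. Put $\mu=\log s(h)$. Two applications of Fact~\ref{f:inter}, with codimensions $d-k-n$ and $k$, give $\lambda_i\ge\mu_i\ge\lambda_{i+d-n}$. In particular $\mu^+\le\lambda^+$ and $\mu^-\ge\lambda^-$.

In orthonormal bases, $T'hTh^{-1}=I$. By \eqref{eq:T} and Fact~\ref{f:mult}, condition (3) holds for $(\alpha,\beta,\mu)$ in dimension $n$. Hence so does (4). Raising the eigenvalues of $P$ to $\lambda^+$ and lowering those of $Q$ to $\lambda^-$ can only increase $\eig(P-Q)$. So (4) holds for $\lambda$.

\paragraph{(4) implies (1).}
By \eqref{eq:lin} and Lemma~\ref{lem:exp}, we have $(\alpha,\beta,\lambda^\circ)=\Phi_1(X,Y,H)$ for some new triple $(X,Y,H)\in\mathcal W$. Let $E_\pm\subseteq\F^{2p}$ be the eigenspaces of $J$. Since $e^H$ preserves them, $g_1$ carries the pair $e^{\tilde X/2}(E_+,E_-)$ to the pair $e^{\tilde Y/2}(E_+,E_-)$. Also $\log s(g_1)=\lambda^\circ$.

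The involution of the first pair is $e^{\tilde X/2}Je^{-\tilde X/2}=e^{\tilde X}J$, so its alignment spectrum is $\alpha$ by \eqref{eq:T}. Likewise the second pair has alignment spectrum $\beta$. These pairs are therefore isometric to the sums of the $p$ planes in the normal forms of $(V,U)$ and $(V',U')$. Use $g_1$ on these sums. Map the other three pieces to their counterparts, distributing the singular values $e^{\lambda_{p+1}},\dots,e^{\lambda_{d-p}}$ among them. This gives $g$.

\medskip
Finally, for fixed $\alpha$ and $\lambda$, the admissible $\beta$ form a polyhedron. It is bounded because (4) gives $\beta_1\le\alpha_1+\lambda_1-\lambda_d$. \qed

\section{Proofs for Degeneration}\label{app:deg}

\subsection{Proof of Theorem~\ref{thm:rate} (Optimal Degeneration Rate)}

Since $\tan(\theta_i/2)=e^{-\alpha_i}$, we must show that the largest reachable $\beta_j$ lies between $\alpha_j+\Gamma_j$ and $\alpha_1+\Gamma_j$. Take $X,Y,P,Q$ as in Theorem~\ref{thm:main}(4). For each $i\le j$, Weyl's inequalities give
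\[
\beta_j\le\alpha_1+s_j(Y-X)\le\alpha_1+\eig_i(P)+\eig_{j+1-i}(-Q)=\alpha_1+\lambda_i-\lambda_{d-j+i}.
\]
For the other bound, let $X=\diag\alpha$ and $P=\diag\lambda^+$. Let $Q$ be diagonal with spectrum $\lambda^-$ and with first $j$ entries $\lambda_{d-j+1},\dots,\lambda_d$. Then $P-Q\succeq0$, so $Y=X+P-Q$ satisfies (4) with $\beta=s(Y)$. The first $j$ diagonal entries of $Y$ are at least $\alpha_j+\Gamma_j$, and hence so is $\beta_j$.

The $(k+j)$-th smallest principal angle, counting zeros, is a continuous function on the compact product of Grassmannians. It vanishes exactly where the intersection has dimension at least $k+j$. So the distance to this set tends to zero if and only if that angle does. The last assertion follows. \qed

\subsection{Proof of Proposition~\ref{prop:git} (The Polystable Stratum)}

Let $x\in\Lambda^{r_1}\C^d\otimes\Lambda^{r_2}\C^d$ represent $(V,U)$. Suppose $k=\dim(V\cap U)>0$. Let $t\in\C^\times$ act by $t^{d-k}$ on $V\cap U$ and by $t^{-k}$ on its orthogonal complement. This subgroup of $\mathrm{SL}(d)$ multiplies $x$ by $t^{k(2d-r_1-r_2)}$. Suppose instead that $m=\dim(V+U)<d$. Acting by $t^{d-m}$ on $V+U$ and by $t^{-m}$ on a complement multiplies $x$ by $t^{(r_1+r_2)(d-m)}$. Both exponents are positive, so in both cases $x$ is unstable.

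In the remaining case $V\oplus U=\C^d$. The exterior product into $\Lambda^d\C^d$ is then an invariant that is nonzero at $x$, so $x$ is semistable. These pairs form a single orbit, which is the whole semistable locus and is therefore closed in it. \qed

\section{Proofs for Stacks and Rank-Deficient Layers}\label{app:layers}

\subsection{Proof of Theorem~\ref{thm:depth} (Any Depth)}

Let $\Lambda$ be the set of spectra of sums $\sum_lC_l$ with $\eig(C_l)=\lambda^l$. It is convex by Fact~\ref{f:horn}. By Fact~\ref{f:mult} it is also the set of vectors $\log s(g_L\cdots g_1)$ with $\log s(g_l)=\lambda^l$, over either field. Necessity now follows from Theorem~\ref{thm:main}(3), because every Hermitian matrix with spectrum in $\Lambda$ is such a sum.

Conversely, suppose $A+C=B+C'$, where $C,C'$ have spectra $\lambda,\lambda'\in\Lambda$. Then $(-A)+C'=(-B)+C$, and $-A,-B$ again have spectra $\hat\alpha,\hat\beta$. So the equation is also solvable with $\lambda$ and $\lambda'$ exchanged. By convexity of the cone in Fact~\ref{f:horn}, condition (3) holds for $\bar\lambda=(\lambda+\lambda')/2\in\Lambda$.

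Theorem~\ref{thm:main} gives a map $g$ between the pairs with $\log s(g)=\bar\lambda$. It differs from a product $g_L\cdots g_1$ of the required kind by isometries on the left and right. Absorb these into $g_L$ and $g_1$. \qed

\subsection{Proof of Theorem~\ref{thm:layer} (Arbitrary Linear Layers)}

Write $K=V\cap U$ and $S=V+U$, and let $M,V_0,U_0,T$ be as in Section~\ref{sec:pairs}. Use primes for the second pair, and let $\pi':S'\to M'$ be the orthogonal projection.

\medskip
\emph{Step 1 (Surjections between cores).}
Assume $a'\le a$ and $b'\le b$. We claim that a surjection $h:M\to M'$ with $hT=T'h$ and $\log s(h)=\mu$ exists if and only if $(\gamma,\beta,\mu)$ is admissible for some $\gamma$ with $\alpha_i\ge\gamma_i\ge\alpha_{i+n-n'}$.

The kernel of such an $h$ is $T$-invariant, so $E=(\ker h)^\perp\subseteq M$ is $T^*$-invariant. The involution induced by $T$ on $M/\ker h\cong E$ is $T_E=(T^*|_E)^*$. Thus $h$ is the orthogonal projection onto $E$ followed by an isomorphism that intertwines $T_E$ and $T'$ and has the same singular values as $h$. Conversely, every $T^*$-invariant $E$ with such an isomorphism gives an $h$.

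The eigenspaces of $T^*$ have dimensions $a$ and $b$, and they have alignment spectrum $\alpha$ by \eqref{eq:T}. The relevant spaces $E$ are the sums of an arbitrary $a'$-dimensional subspace of the first and an arbitrary $b'$-dimensional subspace of the second. By \eqref{eq:T} again, these two subspaces have the same alignment spectrum $\gamma$ as the eigenspaces of $T_E$.

The cosines of the principal angles of a pair are the singular values of the orthogonal projection from one subspace to the other. Passing to the two smaller subspaces compresses this projection, with codimensions $a-a'$ and $b-b'$. Since $\tanh$ is increasing and vanishes at $0$, Fact~\ref{f:inter} shows that the possible $\gamma$ are exactly the decreasing vectors with $\alpha_i\ge\gamma_i\ge\alpha_{i+n-n'}$. Theorem~\ref{thm:main}, applied in dimension $n'$, now proves the claim.

\medskip
\emph{Step 2 (Necessity).}
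Let $W$ be given. Clearly $\dim V'\le\dim V$ and $\dim U'\le\dim U$. Since $WS=S'$, we have $m'\le\rho\le m'+d-m$. Since $WK\subseteq K'$, the map $\pi'W|_S$ kills $K$. Its restriction $h$ to $M$ carries $V_0$ onto $V_0'$ and $U_0$ onto $U_0'$. So $a'\le a$, $b'\le b$ and $hT=T'h$.

Put $\mu=\log s(h)$. Apply Fact~\ref{f:inter} to the restriction to $S$, and then to the projection from $S'$ to $M'$. This gives $\lambda_i\ge\mu_i\ge\lambda_{i+k'+d-m}$. Step 1 supplies $\gamma$.

\medskip
\emph{Step 3 (Sufficiency).}
Assume (i) and (ii). Take $h$ from Step 1 and extend it by zero on $K$ to a map $\bar h:S\to M'$. Define
\[
\nu_i=\min(\lambda_i,\mu_{i-k'})\qquad(1\le i\le m'),
\]
where $\mu_j=+\infty$ for $j\le0$. This sequence is decreasing, and its entries are finite because $m'\le\rho$. By (ii),
\[
\nu_i\ge\mu_i\ge\nu_{i+k'}\quad(i\le n'),\qquad
\lambda_i\ge\nu_i\ge\lambda_{i+d-m}\quad(i\le m').
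\]
Condition (i) gives $m'\le m$. By the first chain and Fact~\ref{f:inter}, there is a surjection $W_0:S\to S'$ with singular values $e^\nu$ such that $\pi'W_0$ has singular values $e^\mu$. After composing with isometries of $S$ and of $M'$, we may assume $\pi'W_0=\bar h$.

Let $S_0=\ker\bar h$. Then $W_0S_0=K'$, so $\ker W_0$ has codimension $k'$ in $S_0$. The subspaces $V\cap S_0$ and $U\cap S_0$ have dimensions $\dim V-a'$ and $\dim U-b'$. Both are at least $k'$ by (i). A general subspace of codimension $k'$ in $S_0$ therefore spans $S_0$ together with either one of them.

Precompose $W_0$ with an isometry of $S$ that fixes the orthogonal complement of $S_0$ pointwise and puts the kernel in this general position. This changes neither the singular values nor $\pi'W_0$. Now $W_0V$ contains $K'$ and projects onto $V_0'$, so $W_0V=V'$. Likewise $W_0U=U'$.

Finally, take any map $\F^d\to\F^{d'}$ with nonzero singular values $e^\lambda$. We have $\lambda_{i+d-m}=-\infty$ for $i>m'$, because $\rho\le m'+d-m$. Together with the second chain and Fact~\ref{f:inter}, this gives an $m$-dimensional subspace on which the map has nonzero singular values exactly $e^\nu$. Compose with isometries of $\F^d$ and $\F^{d'}$ so that this subspace becomes $S$ and the restriction becomes $W_0$. The resulting map is the required $W$. \qed

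\end{document}
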